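# A Slow Target Network Can Destabilize On-Policy Actor-Critic: Counterexamples and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Barakat, Bianchi and Lehmann for target-based actor-critic with linear function approximation assumes that the iterates stay bounded. We show that this assumption can fail, and that the target network is the cause. For every discount factor, we construct a finite MDP with four features which satisfies their other convergence assumptions and has no approximation error. For every three timescales schedule covered by their finite-time analysis, the critic diverges with positive probability from a suitable initialization, and the actor keeps returning to the worst policy. Without the target network, the critic converges on the same MDP. We then determine exactly how fast the target must be. With the feature covariance normalized, the critical ratio of the target stepsize to the critic stepsize is $\sqrt\gamma$ for $\gamma\le 1/2$ and $1/(2\sqrt{1-\gamma})$ for $\gamma\ge 1/2$. Above this ratio, the unmodified algorithm needs no stability assumption. Below it, the algorithm can diverge however quickly the actor stepsize decays.

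## 1 INTRODUCTION

A target network is a lagged copy of the critic which supplies the bootstrapped values in temporal difference (TD) learning. It was introduced to stabilize deep reinforcement learning (Mnih et al., 2015), and actor-critic methods usually update it by slow Polyak averaging (Lillicrap et al., 2016).

Barakat, Bianchi and Lehmann (2022), referred to as BBL below, analyzed an online actor-critic algorithm with such a target and linear function approximation (FA). Their critic is fast, their target is slower, and their actor is slowest. They proved that the critic tracks the TD solution of the current policy, and they gave finite-time bounds for the critic and the actor. These results assume that the iterates are almost surely bounded. BBL established boundedness of the critic only after modifying the actor, and left the question open for the algorithm itself.

One might expect the assumption to be harmless. The samples are on-policy, the critic is linear, and for each frozen policy the critic and its target form a stable linear system. However, the actor's increment is proportional to the size of the critic. A large critic therefore produces a fast actor, whatever the ordering of the stepsizes. We show that a moving policy, combined with a lagged target, can in turn keep the critic growing.

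Our contributions are the following.

- **Divergence with three timescales** (Theorems 5.1 and 5.2). On a single instance which meets every other assumption of BBL's convergence theorems, the critic can grow like the ratio of the critic stepsize to the actor stepsize. Slowing the actor makes the divergence faster. The actor then cycles forever, although every value function is exactly representable.
- **A sharp threshold** (Theorems 6.1 to 6.3). We compute the critical ratio of target to critic stepsizes for worst-case stability, including its constant, for every discount factor. Above it, we prove convergence without projection or any boundedness assumption. Below it, we construct divergent instances. For long horizons, the target must be *faster* than the critic by a factor of order $(1-\gamma)^{-1/2}$.

The proofs are given in the appendix.

## 2 RELATED WORK

**Target networks.** For a fixed policy, Lee and He (2019) proved that averaging TD converges for every constant ratio of the two stepsizes. Zhang et al. (2021) obtained convergent off-policy methods by combining a target with projections and regularization. Fellows et al. (2023) gave conditions under which infrequent target updates stabilize policy evaluation. Lee (2026) gave sufficient spectral conditions for linear Q-learning with soft targets, under a fixed sampling distribution.

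Negative results are known off-policy. Chen et al. (2022) showed that a target alone does not prevent linear Q-learning from diverging. Piché et al. (2023) and Wu et al. (2025) showed that frozen targets can be unstable when TD learning is stable. These are the closest counterexamples to ours. They rely on a mismatch between the sampling distribution and the evaluated policy. In our examples the samples are on-policy and every frozen policy is stable. That switching between stable linear systems can cause instability is classical (Liberzon, 2003). Here the switching must be generated by the actor update itself.

**Stability of the iterates.** The method of Borkar and Meyn (2000) was extended to two timescales by Lakshminarayanan and Bhatnagar (2017), and Mahadevan et al. (2026) treat two timescales with Markovian noise. The Borkar–Meyn argument uses globally Lipschitz drifts, whereas the Lipschitz constant of the actor's drift grows with the critic. Konda and Tsitsiklis (2003) prevent this by shrinking the actor's step when the critic is large, and BBL use the same device in their Appendix C. Finite-time analyses commonly project the critic (Wu et al., 2020; Olshevsky and Gharesifard, 2022).

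Without a target, the Euclidean norm is a Lyapunov function for all on-policy TD dynamics at once. This idea goes back at least to Gordon (2000), and we use the target-free algorithm only as a point of comparison.

*Table 1: Stability results for linear critics with a target.*

| | Samples | Actor | Stability |
|---|---|---|---|
| Lee and He (2019) | on-policy | no | holds for every ratio |
| Zhang et al. (2021) | off-policy | no | enforced |
| Piché et al. (2023); Wu et al. (2025) | off-policy | no | can fail |
| Lee (2026) | off-policy | no | sufficient conditions |
| BBL | on-policy | yes | assumed, or actor modified |
| **This paper** | on-policy | yes | can fail; exact threshold |

## 3 PRELIMINARIES

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $(\mathbf e_i)$ is the canonical basis. The letters $c$ and $C$ denote positive deterministic constants which may change between occurrences.

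### 3.1 Markov decision process

We consider finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $p$, bounded rewards with mean $R(s,a)$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. A stationary policy $\pi$ has transition matrix $P_\pi$, mean reward vector $R_\pi$ and value function $V_\pi$. Its discounted occupancy measure is
$$d_\pi^T=(1-\gamma)\rho^T(I-\gamma P_\pi)^{-1},\qquad D_\pi=\operatorname{diag}(d_\pi).$$
Let $\tilde p=\gamma p+(1-\gamma)\rho$ be the kernel with restarts. Its transition matrix $\tilde P_\pi=\gamma P_\pi+(1-\gamma)\mathbf 1\rho^T$ has stationary distribution $d_\pi$.

### 3.2 Policies and features

The actor uses policies $\pi_\theta$, $\theta\in\mathbb R^d$, with score $\psi_\theta=\nabla\ln\pi_\theta$ and performance $J(\theta)=\rho^TV_{\pi_\theta}$. We abbreviate the subscript $\pi_\theta$ to $\theta$. The critic uses features $\phi(s)\in\mathbb R^m$, which form the rows of a matrix $\Phi$.

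An *instance* consists of an MDP, a policy family and features. It is *admissible* if it satisfies the following three assumptions of BBL.

**Assumption 3.1.** Each map $\theta\mapsto\pi_\theta(a|s)$ is positive, continuously differentiable and Lipschitz. Each map $\theta\mapsto\psi_\theta(s,a)$ is bounded and Lipschitz.

**Assumption 3.2.** Every matrix in the closure of the family of state-action transition matrices $\big(\tilde p(s'|s,a)\pi_\theta(a'|s')\big)$ is irreducible and aperiodic.

**Assumption 3.3.** The columns of $\Phi$ are linearly independent.

Define
$$\bar G(\theta)=\Phi^TD_\theta\Phi,\qquad G(\theta)=\Phi^TD_\theta(I-\gamma P_\theta)\Phi,\qquad \bar\omega_*(\theta)=G(\theta)^{-1}\Phi^TD_\theta R_\theta .$$
On an admissible instance, $G(\theta)$ is uniformly positive definite, and $\bar\omega_*$, $J$ and $\nabla J$ are bounded and Lipschitz (BBL, Section 3.2 and Appendices A–B).

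An instance is *realizable* if every $V_{\pi_\theta}$ lies in the range of $\Phi$. In that case $\Phi\bar\omega_*(\theta)=V_{\pi_\theta}$.

The finite-time results of BBL use three more assumptions. The first is uniform geometric mixing, which the restarts guarantee. The second is a bounded FA error, and this error is zero on realizable instances. The third is
$$\omega^T\bar G(\theta)^{-1}G(\theta)\,\omega\ge\zeta\|\omega\|^2\quad\text{for some }\zeta>0\text{ and all }\theta,\omega. \tag{1}$$

We measure the scale of the features by
$$L=\max_\pi\|\Phi^TD_\pi\Phi\|\le\max_s\|\phi(s)\|^2,$$
where $\pi$ ranges over all stationary policies.

## 4 TARGET-BASED ACTOR-CRITIC ALGORITHM

We study Algorithm 1 of BBL without modification. The initial parameters are deterministic and $\tilde S_0\sim\rho$. At time $t$, draw $\tilde A_t\sim\pi_{\theta_t}(\cdot|\tilde S_t)$ and $S_{t+1}\sim p(\cdot|\tilde S_t,\tilde A_t)$, observe the reward $R_{t+1}$, and compute
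$$
\begin{aligned}
\delta_{t+1}&=R_{t+1}+\gamma\phi(S_{t+1})^T\omega_t-\phi(\tilde S_t)^T\omega_t,\\
\bar\delta_{t+1}&=R_{t+1}+\gamma\phi(S_{t+1})^T\bar\omega_t-\phi(\tilde S_t)^T\omega_t,\\
\theta_{t+1}&=\theta_t+\tfrac{\alpha_t}{1-\gamma}\,\delta_{t+1}\psi_{\theta_t}(\tilde S_t,\tilde A_t)&&\text{(actor)},\\
\omega_{t+1}&=\omega_t+\beta_t\bar\delta_{t+1}\phi(\tilde S_t)&&\text{(critic)},\\
\bar\omega_{t+1}&=\bar\omega_t+\xi_t(\omega_{t+1}-\bar\omega_t)&&\text{(target)}.
\end{aligned}
$$
Then, independently of the past, set $\tilde S_{t+1}=S_{t+1}$ with probability $\gamma$, and otherwise draw $\tilde S_{t+1}$ from $\rho$. The choice $\xi_t\equiv1$, $\bar\omega_0=\omega_0$ gives the target-free algorithm.

Unless stated otherwise, the stepsizes are
$$\alpha_t=\frac{c_1}{(1+t)^{\alpha}},\qquad \xi_t=\frac{c_2}{(1+t)^{\xi}},\qquad \beta_t=\frac{c_3}{(1+t)^{\beta}},\qquad c_1,c_2,c_3>0. \tag{2}$$
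*Starting at time $t_0$* means initializing the recursion at $t=t_0$. This is equivalent to adding an offset to the schedules (2).

The *stationary mean* of a sampled quantity is its expectation when the parameters are frozen and $\tilde S_t\sim d_\theta$. At $\omega=\bar\omega_*(\theta)$, the stationary mean of $\delta_{t+1}\psi_\theta/(1-\gamma)$ is written $\nabla J(\theta)+b(\theta)$. The bias $b$ is the one in BBL, and it vanishes on realizable instances.

## 5 DIVERGENCE ANALYSIS

Our counterexamples pose a very simple control problem. A *cosine instance* is an admissible and realizable instance with $L=1$, rewards in $[-1,1]$ and a scalar parameter $\theta$, such that $\pi_\theta$ is $2\pi$-periodic and $J(\theta)=J_0\cos\theta$ with $J_0>0$. The actor may thus be viewed as living on a circle.

### 5.1 Critic analysis

**Theorem 5.1.** Let $\gamma,\zeta\in(0,1)$. There is a cosine instance with four features which satisfies (1) with constant $\zeta$ and has the following property. For all stepsizes (2) with $0<\beta<\xi<1$ and $\alpha>\beta$, there are an initialization with $\bar\omega_0=\omega_0$, constants $C,t_0$, and an event $\mathcal E$ of positive probability on which
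$$C^{-1}t^{\alpha-\beta}\le\|\omega_t\|\le C\,t^{\alpha-\beta}\qquad\text{for all }t\ge t_0. \tag{3}$$
If the algorithm is instead started at time $t_0$, the initialization can be chosen so that $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$.

The theorem covers all the exponents $0<\beta<\xi<\alpha<1$ of BBL's finite-time analysis. When $\beta>1/2$, these also satisfy the stepsize assumption of their asymptotic analysis. Since $\bar\omega_*$ is bounded, (3) gives, for large $T$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\omega_t-\bar\omega_*(\theta_t)\|^2\ge c\,T^{2(\alpha-\beta)}.$$
For their recommended exponents $(\alpha,\xi,\beta)=(2/3,1/2,1/3)$, this error grows at least like $T^{2/3}$. Their bound under the stability assumption is $O(T^{-1/3}\ln T)$.

There is no contradiction with their theorems. Rather, the stability assumption cannot be deleted from them, and the modification of the actor cannot be deleted from their Appendix C.

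We briefly describe the construction. Changing $\theta$ rotates the distribution of the sampled features by $U_\theta=e^{\theta\Omega}$, where $\Omega$ generates the rotations of the first two coordinates. Let $(w,\bar w)$ be the critic and the target, viewed in the rotating frame and divided by a multiple of $\beta_t/\alpha_t$. Apart from one passive coordinate, they follow the ODE
$$\dot w=K\bar w-Hw-\nu w_1\Omega w,\qquad \dot{\bar w}=\kappa(w-\bar w)-\nu w_1\Omega\bar w. \tag{4}$$
Here $\kappa=\lim\xi_t/\beta_t$, the matrices $H$ and $K$ represent $\bar G$ and $\bar G-G$, and $\nu w_1$ is the speed of the actor. We exhibit a compact trapping region of (4) which avoids $w=0$. A trajectory which stays in this region diverges in the original coordinates.

**Remark 1.** The initialization can be moved to $\omega_0=\bar\omega_0=0$ by potential-based shaping (Ng et al., 1999). Adding $\phi(\tilde S_t)^Tv-\gamma\phi(S_{t+1})^Tv$ to the reward and $v$ to both critic parameters leaves both TD errors unchanged. It preserves realizability and shifts $J$ by a constant. The reward bound then depends on $v$.

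### 5.2 Actor analysis

**Theorem 5.2.** In the setting of Theorem 5.1, there is $c>0$ such that, almost surely on $\mathcal E$, every continuous $2\pi$-periodic function $f\ge0$ satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}f(\theta_t)\ge c\int_0^{2\pi}f(\theta)\,d\theta .$$
In particular, $\liminf_T\frac1T\sum_{t<T}\|\nabla J(\theta_t)\|^2>0$ and $\liminf_tJ(\theta_t)=\min J$.

The actor therefore spends a positive fraction of its time near every policy of the family, including the worst. By Fatou's lemma, the averaged expected squared gradient does not tend to zero, although the FA error is zero.

## 6 STABILITY THRESHOLD

We now determine how fast the target has to be. Define the continuous increasing function
$$\kappa_*(\gamma)=\begin{cases}\sqrt\gamma,&0<\gamma\le 1/2,\\[1mm] \dfrac1{2\sqrt{1-\gamma}},&1/2\le\gamma<1.\end{cases}$$

### 6.1 Critic analysis

**Theorem 6.1.** Consider any admissible instance and any initialization. Let $\alpha_t,\beta_t$ be as in (2), with $0<\beta<1$ and $\alpha>\beta$. Let $(\xi_t)$ be any deterministic positive sequence with $\xi_t\le1$ for large $t$ and
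$$\liminf_{t\to\infty}\ \xi_t/\beta_t>L\,\kappa_*(\gamma).$$

(a) The sequence $(\omega_t,\bar\omega_t)$ is bounded almost surely and in mean square. This remains true if $(\theta_t)$ is replaced by any adapted sequence.

(b) Almost surely, $\omega_t-\bar\omega_*(\theta_t)\to0$ and $\bar\omega_t-\bar\omega_*(\theta_t)\to0$.

The constant $\kappa_*(\gamma)$ cannot be lowered for any $\gamma$.

**Theorem 6.2.** Let $\gamma\in(0,1)$ and $0<\kappa<\kappa_*(\gamma)$. There is a cosine instance with three features such that, for all stepsizes (2) with $0<\beta<1$, $\alpha>\beta$ and $\xi_t=\kappa\beta_t$, the conclusions of Theorems 5.1 and 5.2 about the iterates hold.

We do not claim (1) for the instance of Theorem 6.2.

For example, when $\gamma=0.99$ and $L=1$, the critical ratio is $5$. By comparison, every positive ratio is stable for a fixed policy (Lee and He, 2019). Theorems 6.1(a) and 6.2 also show that an arbitrary adaptive sequence of policies has the same worst-case threshold as the policy gradient actor.

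### 6.2 Actor analysis

**Theorem 6.3.** Under the assumptions of Theorem 6.1, with $\alpha<1$, almost surely
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(\|\nabla J(\theta_t)\|^2-\|b(\theta_t)\|^2\big)\le0 .$$

This implies $\liminf_t(\|\nabla J(\theta_t)\|-\|b(\theta_t)\|)\le0$. Above the threshold, the asymptotic conclusions of BBL thus hold with no boundedness assumption on the critic or the actor.

**Remark 2.** Theorems 6.1 and 6.3 apply to $\xi_t\equiv1$. On each of our counterexamples, with the same initialization and the same $\alpha_t,\beta_t$ (where $\alpha<1$), the target-free critic tracks the true value function and the averaged squared gradient tends to zero. The failure is therefore caused by the target.

## 7 CONCLUSION AND FUTURE WORK

A slow target can make on-policy actor-critic diverge with a linear and realizable critic. A smaller actor stepsize does not restore a worst-case guarantee, because the critic can grow until it compensates. A faster target does restore one, and the critical ratio is $L\kappa_*(\gamma)$.

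Our counterexamples use trigonometric policies and ill-conditioned features, and they diverge from particular initializations. They do not show that divergence is typical. It remains to determine whether log-linear policies have the same threshold, how the threshold depends on the conditioning of the features, and what happens exactly at the critical ratio.

---

## A Technical lemmas

Let $\mathcal F_t$ be the history up to and including $\tilde S_t$, before $\tilde A_t$ is drawn. We use two standard techniques: the Poisson equation (Benveniste et al., 1990) and lock-in estimates (Borkar, 2008). We prove the versions we need. They require $0<\beta<1$, but not square-summable stepsizes.

If $(a_t)$ is bounded and $(\epsilon_t)$ is positive and nonincreasing, summation by parts gives
$$\sum_{t=k}^{l-1}\epsilon_t(a_t-a_{t+1})=O(\epsilon_k),\qquad \sum_{t<T}\frac{a_{t+1}-a_t}{\epsilon_t}=O(1/\epsilon_T). \tag{5}$$

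**Lemma A.1.** Let $\tau$ be a stopping time, and let $\Theta_t$ be an adapted vector having $\theta_t$ among its coordinates. Let $Y_{t+1}$ be $\mathcal F_{t+1}$-measurable. Suppose that, for $t<\tau$,
$$|Y_{t+1}|\le C,\qquad \mathbb E[Y_{t+1}|\mathcal F_t]=f(\Theta_t,\tilde S_t),\qquad \|\Theta_{t+1}-\Theta_t\|\le C\beta_t,$$
where $f$ is bounded and Lipschitz on a deterministic set containing $\Theta_t$ for all $t\le\tau$. Put $\bar f(\Theta)=\sum_sd_\theta(s)f(\Theta,s)$. Then, for $t<\tau$,
$$Y_{t+1}=\bar f(\Theta_t)+M_{t+1}+v_t-v_{t+1}+O(\beta_t),$$
where $(M_t)$ is a bounded martingale difference sequence and $(v_t)$ is bounded and adapted. In particular, $\frac1T\sum_{t<T}(Y_{t+1}-\bar f(\Theta_t))\to0$ almost surely on $\{\tau=\infty\}$.

*Proof.* The function $v(\Theta,\cdot)=(I-\gamma P_\theta)^{-1}f(\Theta,\cdot)$ is bounded and Lipschitz. Since $(1-\gamma)\rho^Tv=\bar f$, it solves $f-\bar f=v-\tilde P_\theta v$. Set $v_t=v(\Theta_t,\tilde S_t)$ and
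$$M_{t+1}=\mathbf 1_{\{t<\tau\}}\big[Y_{t+1}-f(\Theta_t,\tilde S_t)+v(\Theta_t,\tilde S_{t+1})-(\tilde P_{\theta_t}v)(\Theta_t,\tilde S_t)\big].$$
The remainder is $v(\Theta_{t+1},\tilde S_{t+1})-v(\Theta_t,\tilde S_{t+1})=O(\beta_t)$. The last claim follows from the strong law for bounded martingale differences. ∎

**Lemma A.2.** Let $(M_t)$ be martingale differences with $|M_t|\le C$, and let $\eta>0$. Then
$$\mathbb P\Big(\exists\, l>k:\ \sum_{t=k}^{l-1}\beta_t(M_{t+1}-\eta)\ge\eta\Big)\le\exp\Big(-\frac{2\eta^2}{C^2\beta_k}\Big),$$
and the right-hand side is summable in $k$.

*Proof.* Put $\lambda=2\eta/(C^2\beta_k)$. For $t\ge k$, Hoeffding's lemma gives
$$\mathbb E[e^{\lambda\beta_tM_{t+1}}|\mathcal F_t]\le e^{\lambda^2\beta_t^2C^2/2}\le e^{\lambda\beta_t\eta}.$$
Apply the maximal inequality to the nonnegative supermartingale $\exp\big(\lambda\sum_{t=k}^{l-1}\beta_t(M_{t+1}-\eta)\big)$. ∎

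**Lemma A.3.** Let $(M_t)$ be bounded martingale differences, $\eta>0$ and $a\in\mathbb R$. Suppose that, for all large $t<\tau$, we have $Y_{t+1}-Y_t\le C\beta_t$, and also $Y_{t+1}-Y_t\le\beta_t(M_{t+1}-\eta)$ whenever $Y_t>a$. Then $\limsup_tY_t\le a$ almost surely on $\{\tau=\infty\}$.

*Proof.* Fix $0<\eta'\le\eta/2$ and work on $\{\tau=\infty\}$. By Lemma A.2 and Borel–Cantelli, almost surely the following holds for all large $k$ and all $l>k$: if $Y_t>a$ for $k\le t<l$, then
$$Y_l\le Y_k+\eta'-\frac\eta2\sum_{t=k}^{l-1}\beta_t .$$
Since $\sum_t\beta_t=\infty$, we have $Y_t\le a$ infinitely often. An excursion above $a$ which begins at a large time $k$ stays below $a+C\beta_{k-1}+\eta'$. Let $\eta'\to0$ along a sequence. ∎

## B Proofs for Section 5: divergence

The proof has three steps. We first realize prescribed matrices $H,K$ by an MDP. We then show that a trapping region of (4) traps the rescaled stochastic iterates. Finally, we exhibit such a region for $\kappa=0$.

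Throughout, $q\in\{2,3\}$. The matrix $\Omega\in\mathbb R^{q\times q}$ is given by $\Omega\mathbf e_1=\mathbf e_2$, $\Omega\mathbf e_2=-\mathbf e_1$ and, if $q=3$, $\Omega\mathbf e_3=0$. We put $U_\theta=e^{\theta\Omega}$. Vectors of $\mathbb R^{q+1}$ are split as $\omega=(\omega^{(1)},\omega^{(2)})\in\mathbb R^q\times\mathbb R$.

### B.1 Construction of the MDP

Call a pair of $q\times q$ matrices $(H,K)$ *feasible* if $H$ is symmetric positive definite, $\|H\|\le1$ and $\|H^{-1/2}KH^{-1/2}\|<\sqrt\gamma$.

**Lemma B.1.** Let $(H,K)$ be feasible. There are matrices $H_0,K_0$ arbitrarily close to $H,K$, an arbitrarily small vector $\ell$, a number $\mu>0$ and a cosine instance with $q+1$ features such that
$$\bar G(\theta)=\begin{pmatrix}U_\theta H_0U_\theta^T&0\\0&1\end{pmatrix},\qquad \bar G(\theta)-G(\theta)=\begin{pmatrix}U_\theta K_0U_\theta^T&0\\ \ell^TU_\theta^T&0\end{pmatrix}, \tag{6}$$
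and the stationary mean of $\delta_{t+1}\psi_\theta/(1-\gamma)$ equals
$$J'(\theta)+\mu\,\mathbf e_1^TU_\theta^T\omega^{(1)}. \tag{7}$$

*Proof.* Put $B=\gamma^{-1/2}H^{-1/2}KH^{-1/2}$, so that $\|B\|<1$, and $\Sigma=(I-B^TB)^{1/2}$. Let $X$ take the $2q$ values $\pm\sqrt q\,\Sigma\mathbf e_i$ with probabilities $(1\pm\varsigma_i)/(2q)$, where $|\varsigma_i|<1$. Then
$$\mathbb E[XX^T]=I-B^TB,\qquad \mathbb EX=q^{-1/2}\Sigma\varsigma .$$
For any sufficiently small $\iota>0$, we can choose $\varsigma$ so that $H^{1/2}\mathbb EX=-\iota\mathbf e_2$.

*States and transitions.* Fix a large integer $n$, and put $N=n+3$ and $\mathcal A=\{2\pi j/N:0\le j<N\}$. The states are a root $o$, a sink $\dagger$, and the triples $(a,x,k)$ with $a\in\mathcal A$, $x$ a value of $X$, and $0\le k<n$. The distribution $\rho$ is uniform on $\{o,\dagger\}$.

At the root, action $a$ gives reward $\cos a$ and leads to $(a,X,0)$, with a fresh copy of $X$. Elsewhere the reward is zero and the action has no effect. The state $(a,x,k)$ leads to $(a,x,k+1)$, or to $\dagger$ if $k=n-1$. The sink is absorbing under $p$. With $d_0=(1-\gamma)/2$, every stationary policy satisfies
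$$d_\pi(o)=d_0,\qquad d_\pi(a,x,k)=d_0\gamma^{k+1}\pi(a|o)\,\mathbb P(X=x).$$

*Features.* Set $\phi(\dagger)=0$, $\phi(o)=(0,d_0^{-1/2})$ and
$$\phi(a,x,k)=\Big((d_0\gamma^{k+1})^{-1/2}\,U_aH^{1/2}(B^T)^kx,\ 0\Big).$$
We use the telescoping identity $\sum_{k<n}(B^T)^k(I-B^TB)B^k=I-(B^n)^TB^n$. It shows that the upper left blocks of $\Phi^TD_\pi\Phi$ and $\gamma\Phi^TD_\pi P_\pi\Phi$ are $\sum_a\pi(a|o)U_aH_nU_a^T$ and $\sum_a\pi(a|o)U_aK_nU_a^T$, where
$$H_n=H^{1/2}\big(I-(B^n)^TB^n\big)H^{1/2},\qquad K_n=\sqrt\gamma\,H^{1/2}\big(I-(B^{n-1})^TB^{n-1}\big)BH^{1/2}.$$
We have $0\prec H_n\preceq H\preceq I$, and $(H_n,K_n)\to(H,K)$ as $n\to\infty$. The matrix $\Phi^TD_\pi\Phi$ is block diagonal, with last entry $1$. Hence $L=1$ and Assumption 3.3 holds.

*Policies.* Away from the root, $\pi_\theta$ is uniform. At the root, set
$$\pi_\theta(a|o)=\frac1N\Big(1+2\sum_{j=1}^n\lambda_j\cos j(a-\theta)\Big),\qquad \lambda_j=\Big(1-\frac1n\Big)\Big(1-\frac jn\Big).$$
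Nonnegativity of the Fejér kernel gives $\pi_\theta(a|o)\ge1/(nN)$. A trigonometric polynomial of degree less than $N$ has the same average over $\mathcal A$ as over the circle. Therefore, with $\lambda_0=1$,
$$\sum_a\pi_\theta(a|o)\,e^{\mathrm ij(a-\theta)}=\lambda_{|j|}\qquad\text{for }|j|\le2. \tag{8}$$
In particular, $\pi_\theta$ is a policy. It is smooth, periodic and bounded below, so Assumption 3.1 holds. Under $\tilde p$, the root can be reached from every state, every state can be reached from the root, and the sink has a self-loop. Together with the lower bound on $\pi_\theta$, this gives Assumption 3.2.

*Verification of (6) and (7).* By (8), the matrix $H_0=\sum_a\pi_\theta(a|o)U_{a-\theta}H_nU_{a-\theta}^T$ does not depend on $\theta$. Since $\lambda_1,\lambda_2\to1$, it tends to $H$ as $n\to\infty$. The matrix $K_0$ is defined in the same way from $K_n$, and it tends to $K$.

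The mean of $\phi^{(1)}$ at the successor of the root is $-(d_0\gamma)^{-1/2}\lambda_1\iota\,U_\theta\mathbf e_2$, and no transition of $p$ enters the root. This proves (6), with $\ell=-\sqrt\gamma\,\lambda_1\iota\,\mathbf e_2$.

The value function equals $\lambda_1\cos\theta$ at the root and zero elsewhere. The instance is thus realizable, and $J(\theta)=\frac12\lambda_1\cos\theta$.

Finally, $\psi_\theta$ vanishes away from the root and $\sum_a\partial_\theta\pi_\theta(a|o)=0$. The stationary mean in (7) is therefore
$$\frac12\,\partial_\theta\Big[\lambda_1\cos\theta-\sqrt{\gamma/d_0}\;\lambda_1\iota\,(U_\theta\mathbf e_2)^T\omega^{(1)}\Big].$$
Since $\partial_\theta U_\theta\mathbf e_2=-U_\theta\mathbf e_1$, we obtain (7) with $\mu=\frac12\sqrt{\gamma/d_0}\,\lambda_1\iota$. ∎

### B.2 From a trapping region to divergence

Write $Z=(w,\bar w)$, and let $F(Z)$ be the vector field of (4), with $\nu>0$ and $\kappa\ge0$. A *trap* for $(H,K,\nu,\kappa)$ is a compact set
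$$\mathcal T=\{Z:\ \bar w\in\mathcal C,\ g_i(Z)\le0\text{ for all }i\},$$
defined by finitely many polynomials $g_i$, with the following properties.

- **(T1)** For each $i$, $\nabla g_i\cdot F<0$ on $\mathcal T\cap\{g_i=0\}$.
- **(T2)** The set $\mathcal C$ is closed, convex and invariant under every $U_\theta$. Moreover, $w$ lies in the interior of $\mathcal C$ for every $(w,\bar w)\in\mathcal T$.
- **(T3)** We have $w_1>0$ on $\mathcal T$, and $\mathcal T$ contains a point $(w^0,w^0)$ at which every $g_i$ is negative.

Multiplying $(H,K,\nu,\kappa)$ by a positive constant multiplies $F$ by that constant, and so preserves traps.

**Proposition B.2.** Suppose that $(H,K)$ is feasible and that $(H,K,\nu,\kappa)$ has a trap. Take an instance from Lemma B.1 with $(H_0,K_0)$ sufficiently close to $(H,K)$. Then the conclusions of Theorems 5.1 and 5.2 about the iterates hold for all stepsizes (2) with $0<\beta\le\xi<1$, $\alpha>\beta$ and $\xi_t/\beta_t\to\kappa$.

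*Proof.* By compactness, there is $\eta>0$ such that, for all $i$, we have $g_i(w^0,w^0)<-3\eta$ and $\nabla g_i\cdot F\le-3\eta$ on $\mathcal T\cap\{g_i\ge-3\eta\}$. Let $F_0$ be the field (4) with $(H_0,K_0)$ in place of $(H,K)$. Choose the instance so that
$$\nabla g_i\cdot F_0\le-2\eta\quad\text{on }\mathcal T\cap\{g_i\ge-3\eta\}. \tag{9}$$
This choice does not involve the stepsizes.

**Step 1: rescaling.** Put $\sigma_t=\nu\beta_t/(\mu\alpha_t)$. This sequence increases to infinity like $t^{\alpha-\beta}$, and $1-\sigma_t/\sigma_{t+1}=O(1/t)=o(\xi_t)$. Define
$$w_t=\frac{U_{\theta_t}^T\omega_t^{(1)}}{\sigma_t},\qquad \bar w_t=\frac{U_{\theta_t}^T\bar\omega_t^{(1)}}{\sigma_t},\qquad r_t=\frac{\omega_t^{(2)}}{\sigma_t},\qquad Z_t=(w_t,\bar w_t).$$
Start at a large time $t_0$, in any state, from $\theta=0$ and $\omega=\bar\omega=(\sigma_{t_0}w^0,0)$. Let $\tau$ be the first time that $Z_t\notin\mathcal T$. All estimates below hold for $t_0\le t<\tau$, with deterministic bounds independent of $t_0$.

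The coordinate $\bar\omega^{(2)}$ does not affect the others, because $S_{t+1}$ is never the root. The coordinate $\omega^{(2)}$ changes only at the root, where
$$\omega^{(2)}_{t+1}=\Big(1-\frac{\beta_t}{d_0}\Big)\omega_t^{(2)}+\frac{\beta_t}{d_0}\sqrt{d_0}\,\Big(R_{t+1}+\gamma\phi^{(1)}(S_{t+1})^T\bar\omega_t^{(1)}\Big).$$
For large $t_0$, this is a convex combination of $\omega_t^{(2)}$ and a quantity bounded by $C\sigma_t$. Hence $|r_t|\le C$ for $t\le\tau$.

Let $\Theta_t=(\theta_t,Z_t,r_t)$, and define
$$\hat\nu_{t+1}=\frac{\nu\,(\delta_{t+1}-R_{t+1})\,\psi_{\theta_t}(\tilde S_t,\tilde A_t)}{\mu(1-\gamma)\sigma_t},\qquad \hat u_{t+1}=\frac{\bar\delta_{t+1}\,U_{\theta_t}^T\phi^{(1)}(\tilde S_t)}{\sigma_t}.$$
Since $R_{t+1}\phi^{(1)}(\tilde S_t)=0$, both are functions of $\Theta_t$ and the sampled transition alone. They are smooth in $\Theta_t$ and periodic in $\theta_t$. By (6) and (7), their stationary means are $\nu w_1$ and $K_0\bar w-H_0w$. The algorithm becomes
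$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\beta_t\hat\nu_{t+1}+O(\alpha_t),\\
w_{t+1}&=\tfrac{\sigma_t}{\sigma_{t+1}}U_{\theta_t-\theta_{t+1}}(w_t+\beta_t\hat u_{t+1}),\\
\bar w_{t+1}&=(1-\xi_t)\tfrac{\sigma_t}{\sigma_{t+1}}U_{\theta_t-\theta_{t+1}}\bar w_t+\xi_tw_{t+1}.
\end{aligned} \tag{10}
$$
Thus $\|\Theta_{t+1}-\Theta_t\|=O(\beta_t)$ and
$$Z_{t+1}-Z_t=\beta_t\big(\hat u_{t+1}-\hat\nu_{t+1}\Omega w_t,\ \ \kappa(w_t-\bar w_t)-\hat\nu_{t+1}\Omega\bar w_t\big)+o(\beta_t).$$
The vector in parentheses has stationary mean $F_0(Z_t)$. Taylor's formula and Lemma A.1 give, for each $i$,
$$g_i(Z_{t+1})-g_i(Z_t)=\beta_t\big(\nabla g_i\cdot F_0(Z_t)+M^i_{t+1}+v^i_t-v^i_{t+1}+o(1)\big). \tag{11}$$

**Step 2: the target cannot leave $\mathcal C$ first.** By (10),
$$\bar w_{t+1}=(1-\xi_t)\,U_{\theta_t-\theta_{t+1}}\bar w_t+\xi_t\big(w_t+o(1)\big).$$
By (T2) and compactness, $w_t+o(1)\in\mathcal C$ when $t_0$ is large. Convexity and rotation invariance then give $\bar w_{t+1}\in\mathcal C$.

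**Step 3: the other exits are unlikely.** Suppose that $\tau<\infty$. By Step 2, $g_i(Z_\tau)>0$ for some $i$. Let $k-1\ge t_0$ be the last time before $\tau$ at which $g_i<-3\eta$. Then $g_i(Z_k)\le-3\eta+O(\beta_{t_0})$, so $k<\tau$, and (9) applies for $k\le t<\tau$. Summing (11) and using (5), we get
$$3\eta-O(\beta_{t_0})\le\sum_{t=k}^{\tau-1}\beta_t\big(M^i_{t+1}-2\eta+o(1)\big).$$
For large $t_0$, the event of Lemma A.2 therefore occurs for this $i$ and this $k$. A union bound gives
$$\mathbb P(\tau<\infty)\le C\sum_{k>t_0}e^{-c/\beta_k}\longrightarrow0\qquad\text{as }t_0\to\infty.$$
On $\mathcal E=\{\tau=\infty\}$, the quantity $\|(w_t,r_t)\|=\|\omega_t\|/\sigma_t$ is bounded above, and it is bounded away from zero by (T3). This proves (3).

**Step 4: starting at time zero.** Fix $t_0$ such that $\mathbb P(\tau=\infty)\ge1/2$, and use the same initial parameters at time $0$. With probability at least $2^{-(t_0+1)}$, we have $\tilde S_0=\dots=\tilde S_{t_0}=\dagger$. On this event no parameter moves before time $t_0$, because $\phi$ and $\psi$ vanish at the sink and $\bar\omega_0=\omega_0$. Take for $\mathcal E$ its intersection with $\{\tau=\infty\}$. By the Markov property, $\mathbb P(\mathcal E)>0$.

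**Step 5: the actor.** Let $f\ge0$ be smooth and $2\pi$-periodic, with average $\langle f\rangle$. Let $\Psi$ be a primitive of $f-\langle f\rangle$. It is periodic, hence bounded. On $\mathcal E$, (10) gives
$$\frac{\Psi(\theta_{t+1})-\Psi(\theta_t)}{\beta_t}=\big(f(\theta_t)-\langle f\rangle\big)\hat\nu_{t+1}+o(1).$$
By (5), the sum of the left-hand side over $t<T$ is $O(T^\beta)=o(T)$. Lemma A.1 then shows that, almost surely on $\mathcal E$,
$$\frac1T\sum_{t<T}\big(f(\theta_t)-\langle f\rangle\big)\,w_{t,1}\to0 .$$
Consequently,
$$\liminf_T\frac1T\sum_{t<T}f(\theta_t)\ge\frac{\min_{\mathcal T}w_1}{\max_{\mathcal T}w_1}\,\langle f\rangle .$$
Uniform approximation from a countable family extends this to all continuous $f\ge0$ simultaneously. ∎

### B.3 Proof of Theorems 5.1 and 5.2

Take $q=3$, $\kappa=0$ and, for a small $\epsilon>0$,
$$H=\begin{pmatrix}1+3\epsilon^2&0&-1\\0&1&0\\-1&0&1\end{pmatrix},\qquad K=4\epsilon\,\mathbf e_2(\mathbf e_3-\mathbf e_1)^T,\qquad \nu=\epsilon .$$
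We have $w^THw=3\epsilon^2w_1^2+w_2^2+(w_3-w_1)^2$ and $v^TKw=4\epsilon v_2(w_3-w_1)$. Hence $H\succ0$ and $\|H^{-1/2}KH^{-1/2}\|\le4\epsilon$. For small $\epsilon$, the pair $(H/3,K/3)$ is feasible.

Moreover, $H^{-1}K=K$ has norm $4\sqrt2\,\epsilon$. By (6),
$$\|\bar G(\theta)^{-1}G(\theta)-I\|\le\|H_0^{-1}K_0\|+\|\ell\|,$$
which can be made smaller than $1-\zeta$. This gives (1). By Proposition B.2 and the scaling property of traps, it remains to find a trap for $(H,K,\epsilon,0)$.

Write $w_2=\epsilon u$. The ODE (4) becomes
$$
\begin{aligned}
\dot w_1&=w_3-w_1+\epsilon^2w_1(u-3),&\qquad \dot{\bar w}_1&=\epsilon w_1\bar w_2,\\
\dot u&=4(\bar w_3-\bar w_1)-u-w_1^2,& \dot{\bar w}_2&=-\epsilon w_1\bar w_1,\\
\dot w_3&=w_1-w_3,& \dot{\bar w}_3&=0 .
\end{aligned}
$$
Introduce
$$x_1=w_3-w_1,\qquad x_2=u-4(\bar w_3-\bar w_1)+w_1^2,\qquad z=\tfrac12(w_1+w_3)-2\epsilon\bar w_2 .$$
Let $\mathcal C=\{\bar w:\bar w_1^2+\bar w_2^2\le16,\ 2\le\bar w_3\le4\}$ and
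$$\mathcal T=\big\{\bar w\in\mathcal C,\ \ |x_1|\le\epsilon,\ \ |x_2|\le\tfrac12,\ \ 2.1\le z\le3.9\big\}.$$
This set is compact. On it, $u=O(1)$ and $w=(z,0,z)+O(\epsilon)$, with absolute constants. For small $\epsilon$, it follows that (T2) holds and that $w_1>0$. At $w=\bar w=(3,-9\epsilon,3)$, we have $x_1=x_2=0$ and $z=3+18\epsilon^2$. This proves (T3).

On $\mathcal T$, we have $\dot w_1=O(\epsilon)$, and direct differentiation gives
$$\dot x_1=-2x_1+O(\epsilon^2),\qquad \dot x_2=-x_2+O(\epsilon),\qquad \dot z=\tfrac12\epsilon^2w_1\big(4\bar w_3-w_1^2-3+x_2\big).$$
For small $\epsilon$, the field thus points strictly inward at $|x_1|=\epsilon$ and at $|x_2|=1/2$. At $z=2.1$, the last parenthesis is at least
$$8-4.41-3-0.5-O(\epsilon)=0.09-O(\epsilon)>0.$$
At $z=3.9$, it is at most
$$16-15.21-3+0.5+O(\epsilon)=-1.71+O(\epsilon)<0.$$
This proves (T1). ∎

## C Proofs for Section 6: the threshold

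### C.1 A Lyapunov inequality for all policies

Assumption 3.2 implies that $\pi_{\min}=\inf_{\theta,s,a}\pi_\theta(a|s)$ is positive, since otherwise some matrix in the closure would have a zero column. Let $\Pi$ be the compact set of stationary policies with all probabilities at least $\pi_{\min}$. Every $\pi\in\Pi$ has $d_\pi>0$. By continuity, $\Phi^TD_\pi\Phi\succeq cI$ uniformly on $\Pi$.

For $\lambda,\kappa>0$ and $z=(x,y)\in\mathbb R^m\times\mathbb R^m$, define
$$f^\pi_z(s)=\big(\gamma P_\pi\Phi(x-y)-\Phi x\big)(s)\;\phi(s)^T(x+\lambda y)-\lambda\kappa\|y\|^2 .$$
Below, $x$ is the error of the critic and $y$ is the lag of the target.

**Lemma C.1.** If $\kappa>L\kappa_*(\gamma)$, there are $\lambda,c>0$ such that $d_\pi^Tf_z^\pi\le-c\|z\|^2$ for all $z$ and all $\pi\in\Pi$.

*Proof.* Choose $\gamma'\in(\gamma,1)$ with $\kappa>L\kappa_*(\gamma')$. We claim that there are $a,\lambda>0$ such that, for all real $X,Y$,
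$$\frac a2(X+\lambda Y)^2+\frac{\gamma'}{2a}(X-Y)^2-X(X+\lambda Y)\le\lambda\kappa_*(\gamma')Y^2. \tag{12}$$

- If $\gamma'\ge1/2$, put $g=\sqrt{1-\gamma'}$, $a=1+g$ and $\lambda=(1-g)/g$. The left-hand side expands to $\lambda Y^2/(2g)$.
- If $\gamma'<1/2$, put $r=\sqrt{\gamma'}$, $a=1+r$ and $\lambda=r/(1+r)$. The left-hand side expands to $\frac{2\gamma'-1}{2a}X^2+\lambda rY^2$.

This proves the claim.

Let $\langle\cdot,\cdot\rangle_\pi$ be the inner product weighted by $d_\pi$. Jensen's inequality and $\gamma d_\pi^TP_\pi\le d_\pi^T$ give $\|\gamma P_\pi v\|_\pi^2\le\gamma\|v\|_\pi^2$, as observed in BBL, Appendix A. With $X=\Phi x$ and $Y=\Phi y$, Young's inequality yields
$$d_\pi^Tf_z^\pi\le\frac a2\|X+\lambda Y\|_\pi^2+\frac{\gamma}{2a}\|X-Y\|_\pi^2-\langle X,X+\lambda Y\rangle_\pi-\lambda\kappa\|y\|^2 .$$
Apply (12) at each state, and use $\|Y\|_\pi^2\le L\|y\|^2$. We obtain
$$d_\pi^Tf_z^\pi\le-\frac{\gamma'-\gamma}{2a}\|\Phi(x-y)\|_\pi^2-\lambda\big(\kappa-L\kappa_*(\gamma')\big)\|y\|^2\le-c\|z\|^2.\qquad∎$$

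Before boundedness is known, we cannot assume that the policy changes slowly. We therefore replace the Poisson equation by a Bellman inequality which holds for all policies at once.

**Lemma C.2.** In the setting of Lemma C.1, there are functions $W_z:\mathcal S\to\mathbb R$ such that
$$|W_z|\le C\|z\|^2,\qquad |W_z-W_{z'}|\le C(\|z\|+\|z'\|)\|z-z'\|,$$
and $f_z^\pi+\tilde P_\pi W_z-W_z\le-c\|z\|^2$ at every state, for every $\pi\in\Pi$.

*Proof.* Let $W_z(s)=\max_{\pi\in\Pi}\big((I-\gamma P_\pi)^{-1}f_z^\pi\big)(s)$. This is a maximum of uniformly bounded quadratic forms in $z$, which gives the first two bounds.

The quantity $f_z^\pi(s)$ is affine in $\pi(\cdot|s)$, and $\Pi$ is a product of polytopes. So $W_z$ is the optimal value function of a finite discounted MDP whose actions are the vertices of these polytopes. By discounted dynamic programming (Puterman, 1994, Chapter 6), $W_z\ge f_z^\pi+\gamma P_\pi W_z$ for all $\pi\in\Pi$, and one policy $\pi^*\in\Pi$ attains the maximum at all states. Hence
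$$f_z^\pi+\tilde P_\pi W_z-W_z\le(1-\gamma)\rho^TW_z=d_{\pi^*}^Tf_z^{\pi^*}\le-c\|z\|^2.\qquad∎$$

### C.2 Proof of Theorem 6.1

Choose $L\kappa_*(\gamma)<\kappa<\kappa_1<\liminf\xi_t/\beta_t$, and take $\lambda$ and $W$ from Lemmas C.1 and C.2. For some $\epsilon>0$ and all large $t$,
$$(1-\xi_t)^2\le1-2\kappa\beta_t-\epsilon\xi_t. \tag{13}$$
Indeed, for small $\epsilon$ and large $t$, the concave function $u\mapsto u(2-\epsilon-u)$ is at least $2\kappa\beta_t$ at both ends of the interval $[\kappa_1\beta_t,1]$.

**A one-step inequality.** Let $\omega_t^\circ$ be a bounded adapted reference sequence with increments $o(\beta_t)$. We will take $\omega^\circ_t=0$ for (a) and $\omega_t^\circ=\bar\omega_*(\theta_t)$ for (b). Put
$$x_t=\omega_t-\omega_t^\circ,\qquad y_t=\omega_t-\bar\omega_t,\qquad z_t=(x_t,y_t),\qquad N_t=1+\|z_t\|,$$
and $\delta^\circ_{t+1}=R_{t+1}+(\gamma\phi(S_{t+1})-\phi(\tilde S_t))^T\omega_t^\circ$. The vector $u_{t+1}=\bar\delta_{t+1}\phi(\tilde S_t)$ is $O(N_t)$, and
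$$x_{t+1}=x_t+\beta_tu_{t+1}+o(\beta_t),\qquad y_{t+1}=(1-\xi_t)(y_t+\beta_tu_{t+1}).$$
In particular, $\|z_{t+1}-z_t\|\le\xi_t\|y_t\|+C\beta_tN_t$.

Let $V(z)=\frac12(\|x\|^2+\lambda\|y\|^2)$. By (13),
$$
\begin{aligned}
V(z_{t+1})-V(z_t)\le{}&\beta_t\big(u_{t+1}^T(x_t+\lambda y_t)-\lambda\kappa\|y_t\|^2\big)-\tfrac{\lambda\epsilon}2\xi_t\|y_t\|^2\\
&+C\beta_t\xi_t\|y_t\|N_t+o(\beta_t)N_t^2 .
\end{aligned}
$$
Define $\mathcal L_t=V(z_t)+\beta_tW_{z_t}(\tilde S_t)$. By Lemma C.2 and $\beta_t-\beta_{t+1}=o(\beta_t)$,
$$\big|\beta_{t+1}W_{z_{t+1}}(\tilde S_{t+1})-\beta_tW_{z_t}(\tilde S_{t+1})\big|\le C\beta_t\xi_t\|y_t\|N_t+o(\beta_t)N_t^2 .$$
Since $\xi_t\le1$, Young's inequality bounds the sum of the two terms $C\beta_t\xi_t\|y_t\|N_t$ by $\frac{\lambda\epsilon}4\xi_t\|y_t\|^2+O(\beta_t^2)N_t^2$. Therefore
$$\mathcal L_{t+1}-\mathcal L_t\le\beta_t\Big(\Xi_{t+1}+\delta^\circ_{t+1}\phi(\tilde S_t)^T(x_t+\lambda y_t)+o(1)N_t^2\Big)-\tfrac{\lambda\epsilon}4\xi_t\|y_t\|^2, \tag{14}$$
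where
$$\Xi_{t+1}=(\bar\delta_{t+1}-\delta^\circ_{t+1})\,\phi(\tilde S_t)^T(x_t+\lambda y_t)-\lambda\kappa\|y_t\|^2+W_{z_t}(\tilde S_{t+1})-W_{z_t}(\tilde S_t).$$
We have $|\Xi_{t+1}|\le C\|z_t\|^2$. Lemma C.2, applied to $\pi_{\theta_t}\in\Pi$, gives $\mathbb E[\Xi_{t+1}|\mathcal F_t]\le-c\|z_t\|^2$.

**Proof of (a).** Take $\omega_t^\circ=0$, so that $\delta_{t+1}^\circ=R_{t+1}$ and the actor update plays no role. For large $t$, we have $\frac12V(z_t)\le\mathcal L_t\le2V(z_t)$. Then (14) gives $\mathcal L_{t+1}-\mathcal L_t\le\beta_t\Xi'_{t+1}$, for a random variable satisfying
$$|\Xi'_{t+1}|\le C(1+\mathcal L_t),\qquad \mathbb E[\Xi'_{t+1}|\mathcal F_t]\le-c(1+\mathcal L_t)+C .$$
The iterates are deterministically bounded up to any fixed time. Taking expectations thus gives $\sup_t\mathbb E\mathcal L_t<\infty$.

Moreover, $Y_t=\ln(1+\mathcal L_t)$ satisfies $Y_{t+1}-Y_t\le\beta_t\Xi'_{t+1}/(1+\mathcal L_t)$. The ratio $\Xi'_{t+1}/(1+\mathcal L_t)$ is bounded, and its conditional mean is at most $-c/2$ whenever $Y_t$ exceeds a fixed constant. By Lemma A.3, $(Y_t)$ is almost surely bounded.

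**Proof of (b).** Fix $\Lambda>0$, and let $\tau$ be the first time that $\|\omega_t\|+\|\bar\omega_t\|>\Lambda$. By (a), it suffices to argue on $\{\tau=\infty\}$ for each integer $\Lambda$.

For $t<\tau$, we have $\theta_{t+1}-\theta_t=O(\alpha_t)=o(\beta_t)$. Hence (14) holds with $\omega_t^\circ=\bar\omega_*(\theta_t)$, and $N_t\le C$. The stationary mean of $\delta_{t+1}^\circ\phi(\tilde S_t)$ is now zero. Lemma A.1, applied to each coordinate with $\Theta_t=\theta_t$, gives
$$\delta_{t+1}^\circ\phi(\tilde S_t)=M_{t+1}+v_t-v_{t+1}+O(\beta_t).$$
Put $\tilde{\mathcal L}_t=\mathcal L_t+\beta_tv_t^T(x_t+\lambda y_t)$, so that $\tilde{\mathcal L}_t=V(z_t)+O(\beta_t)$. The added term cancels the contribution of $v_t-v_{t+1}$ in (14), up to an error $O(\beta_t\xi_t\|y_t\|+\beta_t^2)$. The last term of (14) absorbs this error up to $O(\beta_t^2)$. We obtain
$$\tilde{\mathcal L}_{t+1}-\tilde{\mathcal L}_t\le\beta_t\big(M'_{t+1}-c\|z_t\|^2+o(1)\big),$$
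with bounded martingale differences $M'_{t+1}$. Lemma A.3 applies at every level $a>0$. Thus $z_t\to0$ almost surely on $\{\tau=\infty\}$. ∎

### C.3 Proof of Theorem 6.2

We show that, for every $0<\kappa<\kappa_*(\gamma)$, there is a trap with $q=2$, $H\succ0$, $\|H^{-1/2}KH^{-1/2}\|<\sqrt\gamma$ and $\|H\|$ arbitrarily close to $1$. This is enough. Indeed, we can apply it to some $\kappa'\in(\kappa,\kappa_*(\gamma))$ and multiply all the coefficients by $\kappa/\kappa'$. The resulting pair is feasible, and Proposition B.2 applies.

**Step 1: parameters.** We choose $0<\varrho<\sqrt\gamma$ and $\chi$ such that
$$0<4\kappa(\kappa+\chi)(1-\varrho^2)<\varrho^2-\chi^2. \tag{15}$$

- If $\gamma\le1/2$, take $\kappa<\varrho<\sqrt\gamma$ and $\chi$ slightly larger than $-\kappa$.
- If $\gamma>1/2$, take $\varrho^2\in(1/2,\gamma)$ with $4\kappa^2(1-\varrho^2)<1$, and $\chi=-2\kappa(1-\varrho^2)$. Then $\kappa+\chi=\kappa(2\varrho^2-1)>0$, and
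$$4\kappa(\kappa+\chi)(1-\varrho^2)+\chi^2=4\kappa^2(1-\varrho^2)\varrho^2<\varrho^2 .$$

Note that (15) implies $|\chi|<\varrho$.

**Step 2: matrices.** Define the linearly independent vectors
$$v_+=\frac{(-(1+\varrho),\ \varrho+\chi)^T}{\sqrt{2\varrho(\varrho+\chi)}},\qquad v_-=\frac{(1-\varrho,\ \varrho-\chi)^T}{\sqrt{2\varrho(\varrho-\chi)}}.$$
Put $\hat H=v_+v_+^T+v_-v_-^T$ and $\hat K=\varrho(v_+v_+^T-v_-v_-^T)$. Multiplying out, we find, for some $h>0$,
$$\hat H=\begin{pmatrix}h&-1\\-1&1\end{pmatrix},\qquad \hat K=\begin{pmatrix}h-\Gamma&-1\\-1&\chi\end{pmatrix},\qquad \Gamma=\frac{(1-\varrho^2)(1-\chi)}{\varrho^2-\chi^2}.$$
For a small $\epsilon>0$, let $E=\operatorname{diag}(\epsilon,1)$, $H=E\hat HE$, $K=E\hat KE$ and $\nu=\epsilon$. Then $H\succ0$ and $-\varrho H\preceq K\preceq\varrho H$, so $\|H^{-1/2}KH^{-1/2}\|\le\varrho$. Also, $1\le\|H\|\le\operatorname{tr}H=1+h\epsilon^2$.

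**Step 3: fast and slow variables.** Write $w=(z,\epsilon u)$ and $\bar w=(\bar z,\epsilon\bar u)$. The ODE (4) becomes
$$
\begin{aligned}
\dot z&=\epsilon^2\big((h-\Gamma)\bar z-hz+u-\bar u+zu\big),&\qquad \dot{\bar z}&=\kappa(z-\bar z)+\epsilon^2z\bar u,\\
\dot u&=z-\bar z+\chi\bar u-u-z^2,& \dot{\bar u}&=\kappa(u-\bar u)-z\bar z .
\end{aligned}
$$
Define
$$u_*(z)=-\frac{\kappa+\chi}{\kappa(1-\chi)}z^2,\qquad \bar u_*(z)=u_*(z)-\frac{z^2}\kappa,\qquad x=\big(u-u_*(z),\ \bar u-\bar u_*(z),\ \bar z-z\big)^T.$$
Uniformly on bounded sets of $(z,x)$, we have
$$\dot x=A(z)x+O(\epsilon^2),\qquad \dot z=\epsilon^2\big(zQ(z)+O(\|x\|)\big),$$
where
$$A(z)=\begin{pmatrix}-1&\chi&-1\\ \kappa&-\kappa&-z\\0&0&-\kappa\end{pmatrix},\qquad Q(z)=-\Gamma+\frac z\kappa-\frac{\kappa+\chi}{\kappa(1-\chi)}z^2 .$$
The matrix $A(z)$ is Hurwitz. Indeed, it is block triangular, and its upper left $2\times2$ block has negative trace and determinant $\kappa(1-\chi)>0$.

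The discriminant of $Q$ is
$$\frac1{\kappa^2}\Big(1-\frac{4\kappa(\kappa+\chi)(1-\varrho^2)}{\varrho^2-\chi^2}\Big),$$
which is positive by (15). Given the signs of its coefficients, $Q$ has two distinct positive roots. It changes from positive to negative at the larger root, which we call $z_*$.

**Step 4: the trap.** Let $\mathsf P\succ0$ solve $A(z_*)^T\mathsf P+\mathsf PA(z_*)=-2I$. Choose $0<z_-<z_*<z_+$ such that $Q(z_-)>0>Q(z_+)$ and $A(z)^T\mathsf P+\mathsf PA(z)\preceq-I$ on $[z_-,z_+]$.

Put $\mathcal V=x^T\mathsf Px$ and $w^0=(z_*,0)$. The value of $\mathcal V$ at $(w^0,w^0)$ does not depend on $\epsilon$, and we fix $\Lambda$ larger than this value. Take $\mathcal C=\mathbb R^2$ and
$$g_1=\mathcal V-\Lambda,\qquad g_2=z-z_++\epsilon\mathcal V,\qquad g_3=z_--z+\epsilon\mathcal V .$$
The resulting set $\mathcal T$ is compact, and $(z,x)$ is bounded on it uniformly in $\epsilon$. Properties (T2) and (T3) hold for small $\epsilon$.

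On $\mathcal T$, we have $\dot{\mathcal V}\le-\|x\|^2+O(\epsilon^2)$. For small $\epsilon$, this is negative where $g_1=0$. Where $g_2=0$, we have $z=z_++O(\epsilon)$, and therefore
$$\dot g_2\le\epsilon^2z_+Q(z_+)+C\epsilon^2\|x\|-\epsilon\|x\|^2+O(\epsilon^3)\le\epsilon^2z_+Q(z_+)+O(\epsilon^3)<0 .$$
In the same way, $\dot g_3\le-\epsilon^2z_-Q(z_-)+O(\epsilon^3)<0$ where $g_3=0$. This proves (T1). ∎

### C.4 Proof of Theorem 6.3

We use the notation and the stopping time from the proof of Theorem 6.1(b). For $t<\tau$, we have $\delta_{t+1}=\delta^\circ_{t+1}+O(\|x_t\|)$. Since $\nabla J$ is bounded and Lipschitz,
$$\frac{J(\theta_{t+1})-J(\theta_t)}{\alpha_t}=\frac{\delta_{t+1}^\circ}{1-\gamma}\,\nabla J(\theta_t)^T\psi_{\theta_t}(\tilde S_t,\tilde A_t)+O(\|x_t\|+\alpha_t).$$
By (5), the sum of the left-hand side over $t<T$ is $O(T^\alpha)=o(T)$. The error term tends to zero by Theorem 6.1(b). The main term has stationary mean $\nabla J^T(\nabla J+b)$. Lemma A.1 therefore gives, almost surely on $\{\tau=\infty\}$,
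$$\frac1T\sum_{t<T}\nabla J(\theta_t)^T\big(\nabla J(\theta_t)+b(\theta_t)\big)\to0 .$$
We conclude by the inequality $\nabla J^T(\nabla J+b)\ge\frac12(\|\nabla J\|^2-\|b\|^2)$, letting $\Lambda\to\infty$. ∎
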